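\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\noindent #1.\quad}{\hfill$\square$\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Critical growth and continuity conditions for stochastic Volterra integral equations with jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider scalar controlled stochastic Volterra integral equations (SVIE) with jumps and a Lipschitz drift. The coefficients are $\alpha$-H\"older in the first time variable, and on the diagonal the jump coefficient has slope at least $-1-\eta$ in the state. The noise coefficients may exceed linear growth and local Lipschitz continuity by the power $\beta$ of a logarithm.
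\newline- We find an explicit exponent $\beta_*(\alpha,\eta)$ such that every control gives a unique solution when $\beta\le\beta_*$.
\newline- For every $\beta>\beta_*$ we construct deterministic coefficients for which the solution explodes, and others for which uniqueness in law fails. For $\eta>0$ the examples use an infinite L\'evy measure without atoms.
\newline- Without jumps, $\beta_*=3/(6-4\alpha)$. With jumps, $\beta_*$ exceeds the classical value $1/2$ exactly when $\eta e^{1+\eta}<1$, that is, when $\eta<0.278\ldots$
\end{abstract}

\section{Introduction}

A control problem for a system with memory starts from a state equation, which must have a unique solution for each control. This paper is about the scalar equation
\begin{equation}\label{svie}
\begin{split}
X(t)=\xi(t)&+\int_0^t b(t,s,X(s),u(s))\,ds+\int_0^t\sigma(t,s,X(s),u(s))\,dB(s)\\
&+\int_0^t\!\int_{\R_0}\gamma(t,s,X(s-),u(s),\zeta)\,\tilde N(ds,d\zeta),\qquad t\in[0,T].
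\end{split}
\end{equation}
The process $u$ is the control, $B$ is a Brownian motion, and $\tilde N$ is the compensated version of an independent Poisson random measure $N$ with L\'evy measure $\nu$ on $\R_0=\R\setminus\{0\}$.

Agram, {\O}ksendal and Yakhlef \cite[Theorem 3.1]{AOY} solve \eqref{svie} under Lipschitz and linear growth conditions in $x$. Later in their paper two further assumptions appear. Their Hamiltonian requires coefficients that are smooth in $t$, and their cash flow model requires relative jumps larger than $-1$. We ask how far assumptions of these two kinds allow the Lipschitz and growth conditions to be relaxed.

Suppose that the coefficients are $\alpha$-H\"older in $t$, with $0<\alpha\le1$, and that $b$ is Lipschitz in $x$. Suppose also that $x\mapsto\gamma(s,s,x,u,\zeta)+(1+\eta)x$ is nondecreasing. Thus a jump may reverse the order of two states, but then leaves them at most $\eta$ times as far apart as before. We let $(\sigma,\gamma)$ grow like $|x|\log^\beta|x|$ and have local modulus of continuity $r\log^\beta(1/r)$. The precise conditions are (H1)--(H4) in Section 3.

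Let $\eta_*=0.278\ldots$ be the root of $\eta e^{1+\eta}=1$. For $0<\eta<\eta_*$ define $p=p(\eta)\in(0,1)$ by
\begin{equation}\label{p}
\eta^p+p(1+\eta)=1 .
\end{equation}
Put $p=1$ for $\eta=0$ and $p=0$ for $\eta\ge\eta_*$, and set
\begin{equation}\label{kappa}
\kappa=2-\frac{4\alpha p}{2+p},\qquad \beta_*(\alpha,\eta)=\frac1\kappa .
\end{equation}
We prove that \emph{all equations in this class are well posed if and only if $\beta\le\beta_*(\alpha,\eta)$} (Theorems \ref{pos} and \ref{neg}). For the ``only if'' part with $\eta>0$, we take $\nu$ infinite and without atoms. Some values of $\beta_*$ are as follows.
\[
\begin{array}{c|ccc}
 & \eta=0,\text{ or no jumps} & \eta=3-2\sqrt2 & \eta\ge\eta_*\\ \hline
0<\alpha\le1 & 3/(6-4\alpha) & 5/(10-4\alpha) & 1/2\\
\alpha=1 & 3/2 & 5/6 & 1/2
\end{array}
\]
So the gain from regularity in $t$ survives order-reversing jumps, up to the slope $-1-\eta_*$. It stops increasing at $\alpha=1$, where our examples are affine in $t$. Note also that scaling for the kernel $(t-s)^\alpha$ suggests the exponent $\alpha+\frac12$. For $0<\alpha<1$ the true exponent is strictly smaller, even without jumps.

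Here is an informal explanation of \eqref{kappa}. Noise with Lipschitz constant $L$ acts on the time scale $L^{-2}$. In this time a memory of unit size displaces the state by $L^{-2\alpha}$. The noise magnifies such a displacement by a factor $z$ with probability about $z^{-p}$. Hence in time $h$ the state can reach $L^{-2\alpha}(hL^2)^{1/p}$. Holding it there for another time $h$ adds $L\sqrt h$ times this amount to the memory, which therefore doubles when $h\approx L^{-\kappa}$. At the level $e^{\pm n}$ we have $L=n^\beta$, and the doubling times are summable exactly when $\beta\kappa>1$.

The Lipschitz theory with jumps goes back to Protter \cite{Pr}. Conditions of Bihari type, which on our scale correspond to $\beta\le1/2$, were studied by Fang and Zhang \cite{FZ} for differential equations and by Wang \cite{Wa} for Volterra equations. The Yamada--Watanabe method \cite{YW} reaches H\"older coefficients of the product form $k(t,s)\sigma(s,x)$, with $k$ regular and nonzero on the diagonal. See Pr\"omel and Scheffels \cite{PS} and, for convolution kernels and monotone jumps, Alfonsi and Szulda \cite{AS}. For singular fractional kernels, the sharpness of the known H\"older threshold was recently shown by Huber \cite{Hu} and by Xiong and Zheng \cite{XZ}. We assume no product form. Our condition with $\eta=0$ is the usual monotonicity condition for jump equations; see Li and Pu \cite{LP}.

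The nearest earlier examples are those of Gomez, Lee, Mueller, Neuman and Salins \cite{G}. For $\sigma(t,s,x)=(t-s)|x|^r$ they prove non-uniqueness from the origin when $0<r<1$, and explosion from nonzero data when $r>1$. Thus no power of $x$ can be gained in general, and the question lies on the logarithmic scale.

We borrow several ideas. Powers $|x|^p$ adapted to the jumps are used for stable equations by Fournier \cite{Fo}. Power tails produced by multiplicative noise are the subject of Kesten \cite{Ke} and Goldie \cite{Go}. Summing the crossing times of successive levels is a familiar way to exclude explosion; see e.g.\ \cite{CFHS}.

The paper is arranged as follows. Section 2 contains the notation and an estimate for the memory term. Section 3 proves existence and uniqueness for $\beta\le\beta_*$. Section 4 constructs the examples for $\beta>\beta_*$. Section 5 applies the result to a cash flow with consumption.

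\section{Framework}

Filtrations satisfy the usual conditions and may be larger than the one generated by $B$ and $N$. A linear change of time does not affect $\alpha,\beta,\eta$, so we take $T=1$. Positive constants $C,c$ may change from line to line. We use the following conventions.

\begin{itemize}
\item A \emph{kernel} is a jointly measurable function $\varphi(t,s)$, $0\le s\le t\le1$, that is continuous in $t$ and predictable in $(s,\omega)$. We put
\[
|\varphi(\cdot,s)|_\alpha=|\varphi(s,s)|+\sup_{s\le t'<t\le1}\frac{|\varphi(t,s)-\varphi(t',s)|}{(t-t')^\alpha}.
\]
\item For a pair of kernels $S=(H(t,s),G(t,s,\zeta))$ we write
\[
\|S(s)\|_\alpha^2=|H(\cdot,s)|_\alpha^2+\int_{\R_0}|G(\cdot,s,\zeta)|_\alpha^2\,\nu(d\zeta),\qquad
\int S\,dW=\int H\,dB+\iint G\,d\tilde N .
\]
\item A \emph{control} is a predictable process with values in a Borel set $\mathbb U\subset\R$. A \emph{solution} of \eqref{svie} is an adapted c\`adl\`ag process that satisfies the equation a.s.\ for each $t$.
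\end{itemize}

Let us check the definition \eqref{p}. For $0<\eta<1$ the function $r\mapsto\eta^r+r(1+\eta)-1$ is strictly convex, vanishes at $0$ and is positive at $1$. Its derivative at $0$ is $\log\eta+1+\eta$. Hence it has a root in $(0,1)$ exactly when $\eta<\eta_*$. This root is unique and tends to $0$ as $\eta\uparrow\eta_*$.

\subsection{Two martingale inequalities}

Let $M$ be a locally square integrable integral with respect to $(B,\tilde N)$, and put $\mathcal V=\langle M\rangle+\sum(\Delta M)^2$. Since $e^{g-g^2/2}\le1+g+g^2/2$ for all real $g$, It\^o's formula shows that $\exp(rM-r^2\mathcal V/2)$ is a supermartingale for all $r\in\R$. This gives the known bound (cf.\ \cite{BT})
\begin{equation}\label{exp}
P\Big(\sup_{s\le t}|M(s)|>x,\ \mathcal V(t)\le v\Big)\le2e^{-x^2/(2v)} .
\end{equation}

We also use Lenglart's inequality \cite{Le}. Let $V\ge0$ be adapted and c\`adl\`ag, and let $V'\ge0$ be adapted, continuous and nondecreasing. If $V\le V'+M$ for a local martingale $M$ starting from $0$, then
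\begin{equation}\label{leng}
\E\Big[\sup_tV(t)^r\Big]\le C_r\,\E\Big[\sup_tV'(t)^r\Big],\qquad 0<r<1 .
\end{equation}

\subsection{The memory term}

Let $a$ and $S=(H,G)$ be kernels with $\int_0^1(|a(\cdot,s)|_\alpha^2+\|S(s)\|_\alpha^2)\,ds<\infty$ a.s., and let $\xi$ be adapted and c\`adl\`ag. We consider
\begin{equation}\label{gen}
X(t)=\xi(t)+\int_0^ta(t,s)\,ds+\int_0^tS(t,s)\,dW(s),
\end{equation}
and we associate with it the processes
\begin{align*}
R(t)&=\int_0^t\big(a(t,s)-a(s,s)\big)\,ds+\int_0^t\big(S(t,s)-S(s,s)\big)\,dW(s),\\
Q(t)^2&=\int_0^t\big(|a(\cdot,s)|_\alpha^2+\|S(s)\|_\alpha^2\big)\,ds+\int_0^t\!\int_{\R_0}|G(\cdot,s,\zeta)|_\alpha^2\,N(ds,d\zeta).
\end{align*}
We set $R(t)=0$ for $t<0$.

\begin{lemma}\label{mem}
The process $R$ has a continuous version. There are $C,c>0$, depending only on $\alpha$, such that for $y,z>0$ and $0<\varepsilon\le1$,
\[
P\big(Q(t)\le y\text{ and }|R(t)-R(t')|>zy\varepsilon^\alpha\text{ for some }t\le1,\ t'\in[t-\varepsilon,t]\big)\le C\varepsilon^{-1}e^{-cz^2}.
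\]
\end{lemma}

\begin{proof}
For fixed $0\le t'<t$, the increment $R(t)-R(t')$ has the integrands $a(t,s)-a(t'\vee s,s)$ and $S(t,s)-S(t'\vee s,s)$. Its drift part is at most $(t-t')^\alpha Q(t)$ in absolute value, and its martingale part has $\mathcal V(t)\le(t-t')^{2\alpha}Q(t)^2$. By \eqref{exp},
\begin{equation}\label{inc}
P\big(Q(t)\le y,\ |R(t)-R(t')|>(1+x)y(t-t')^\alpha\big)\le2e^{-x^2/2},\qquad x\ge0 .
\end{equation}
Choose $k$ with $2^{-k}\le\varepsilon<2^{1-k}$. For each $j\ge0$ apply \eqref{inc}, with $x+j$ in place of $x$, to all dyadic intervals of length $2^{-k-j}$. The exceptional events have total probability at most $C\varepsilon^{-1}e^{-x^2/2}$.

An interval $[t',t]$ with dyadic endpoints and length at most $\varepsilon$ is a union of such intervals, with at most two of each length. Outside the exceptional events, $Q(t)\le y$ therefore implies
\[
|R(t)-R(t')|\le2y\sum_{j\ge0:\ 2^{-k-j}\le t-t'}(1+x+j)2^{-(k+j)\alpha}\le C(1+x)y\varepsilon^\alpha .
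\]
Letting $x,y\to\infty$, the first bound shows that $R$ is a.s.\ uniformly continuous on the dyadic numbers. By \eqref{inc} it is continuous in probability, so it has a continuous version. For this version the second bound extends to all $t',t$ by approximating $[t',t]$ from inside.
\end{proof}

Since $X-\xi-R$ is an ordinary semimartingale, $X$ has a c\`adl\`ag version, which we always use. Multiplying the kernels by $\mathbf 1_{\{s\le\vartheta\}}$, for a stopping time $\vartheta$, leaves this version unchanged on $[0,\vartheta]$.

\section{Existence and uniqueness up to the critical exponent}

Write $\Sigma=(\sigma,\gamma)$, and let $0<\alpha\le1$, $0\le\eta\le\infty$ and $\beta\ge0$. Put
\[
\rho(r)=r\log^\beta(e+1/r),\qquad\rho(0)=0,
\]
and note that $\rho(r)\le C\rho(r')$ for $r\le r'$. The coefficients are kernels that depend measurably on $(x,u)$. We assume the following, uniformly in $s,u,\omega$.

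\begin{description}
\item[(H1)] The process $\xi$ is adapted and c\`adl\`ag, $|b(\cdot,s,0,u)|_\alpha\le C$, and
\[
|b(\cdot,s,x,u)-b(\cdot,s,x',u)|_\alpha\le C|x-x'| .
\]
\item[(H2)] $\|\Sigma(s,x,u)\|_\alpha\le C(1+|x|)\log^\beta(e+|x|)$.
\item[(H3)] For each $r>0$ there is $C_r$ such that, for $|x|,|x'|\le r$,
\[
\|\Sigma(s,x,u)-\Sigma(s,x',u)\|_\alpha\le C_r\,\rho(|x-x'|).
\]
\item[(H4)] For each $\zeta$, the map $x\mapsto\gamma(s,s,x,u,\zeta)+(1+\eta)x$ is nondecreasing. For $\eta=\infty$ nothing is required.
\end{description}

\begin{theorem}\label{pos}
Assume (H1)--(H4) with $\beta\le\beta_*(\alpha,\eta)$. Then for every control $u$ the SVIE \eqref{svie} has a unique solution.
\end{theorem}

\subsection{The time needed to cross a range of levels}

The exponent $p$ enters through the following approximate concavity property.

\begin{lemma}\label{conc}
Let $\eta<\eta_*$, $\delta>0$ and $\phi(z)=(z^2+\delta^2)^{p/2}$. Then $\phi''(z)\le\delta^p/(z^2+\delta^2)$. Moreover, with an absolute constant $C$,
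\begin{equation}\label{jump}
\phi(z+g)-\phi(z)-\phi'(z)g\le\frac{C\delta^pg^2}{z^2+\delta^2}
\end{equation}
whenever $|z|\le3\delta$ or $\sgn(z)g\ge-(1+\eta)(|z|+3\delta)$.
\end{lemma}

\begin{proof}
We may take $\delta=1$ and $z\ge0$. Then
\[
\phi''(z)=p(1+z^2)^{p/2-2}\big(1+(p-1)z^2\big)\le(1+z^2)^{-1}.
\]
Taylor's formula gives \eqref{jump} if $z\le3$ or $g\ge-z/2$. In the remaining case $g^2/(1+z^2)\ge1/5$, so it is enough to bound the left side of \eqref{jump} by a constant.

We have
\begin{equation}\label{tangent}
|1+x|^p\le1+px\qquad\text{for }x\ge-1-\eta .
\end{equation}
For $x\ge-1$ this is concavity. For $-1-\eta\le x\le-1$ the left side is at most $\eta^p=1-p(1+\eta)\le1+px$.

Let $g'=\max(g,-(1+\eta)z)<0$. Since $|g-g'|\le6$ and $|\phi'|\le1$, replacing $g$ by $g'$ changes the left side of \eqref{jump} by at most $12$. Finally, $|x|^p\le\phi(x)\le|x|^p+1$ and $\phi'(z)\le pz^{p-1}$, so \eqref{tangent} gives
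\[
\phi(z+g')-\phi(z)-\phi'(z)g'\le1+|z+g'|^p-z^p-pz^{p-1}g'\le1 .
\]
\end{proof}

For a process of the form \eqref{gen}, put $\tau(y)=\inf\{t\le1:|X(t)|+Q(t)\ge y\}$, with $\inf\emptyset=\infty$.

\begin{proposition}[Crossing estimate]\label{cross}
Let $C_0\ge1$. There is a sequence $\pi_n\to0$, depending only on $\alpha,\eta,C_0$, with the following property. Let $n\ge2$, $d>0$ and $L=C_0n^{1/\kappa}$. Suppose that $X$ has the form \eqref{gen} and that, for a.e.\ $s<\tau(de^{2n})$,
\begin{equation}\label{h1}
|a(\cdot,s)|_\alpha\le C_0(|X(s)|+d),\qquad\|S(s)\|_\alpha\le L(|X(s)|+d).
\end{equation}
If $\eta<\eta_*$, suppose also that for these $s$ and $\nu$-a.e.\ $\zeta$,
\begin{equation}\label{h2}
\sgn(X(s))\,G(s,s,\zeta)\ge-(1+\eta)(|X(s)|+d)\quad\text{whenever }|X(s)|>d .
\end{equation}
Then
\begin{equation}\label{fast}
P\Big(\sup|\xi|\le d,\quad\tau(de^{2n})\le1,\quad\tau(de^{2n})-\tau(de^n)\le\frac1{\log n}\Big)\le\pi_n .
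\end{equation}
\end{proposition}

\begin{proof}
We may assume that $n$ is large. Put $y=de^n$, $\tau=\tau(y)$, $\tau'=\tau(ye^n)$, and
\[
\varepsilon=L^{-2},\qquad\lambda=\varepsilon^\alpha\log n,\qquad A=\lambda^{-p/(2+p)},\qquad\Lambda=L^2/A^2 .
\]
Then $e^{-n}\le\lambda\le1$, $1\le A\le n^C$, $\lambda A\le1$, and
\begin{equation}\label{rate}
1\le\Lambda=L^2(\lambda A)^p=L^\kappa(\log n)^{2p/(2+p)}\le Cn(\log n)^{2/3}.
\end{equation}
Let $\bar Q=(y^2+Q^2)^{1/2}$ and $\delta(t)=\lambda\bar Q(t)$. The process $\delta$ is nondecreasing, and $d\le\delta\le\bar Q/A$.

\medskip\noindent\textbf{Step 1: a semimartingale close to $X$.}
Let $\vartheta$ be the infimum of the times $t$ at which
\[
|\xi(t)|>d\qquad\text{or}\qquad\sup_{t-\varepsilon\le t'\le t}|R(t)-R(t')|>\delta(t),
\]
and put $\bar\tau=\tau'\wedge\vartheta\wedge1$. For $t<\tau'$ we have $\bar Q(t)\in(ye^{j-1},ye^j]$ for some $j\in\{0,\dots,n+1\}$. Lemma \ref{mem}, applied at the levels $ye^j$ with $z=e^{-1}\log n$, gives
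\begin{equation}\label{bad}
P\big(\sup|\xi|\le d,\ \vartheta<\tau'\le1\big)\le CnL^2e^{-c\log^2n}\longrightarrow0 .
\end{equation}
Define $v(s)=(R(s)-R(s-\varepsilon))/\varepsilon$ and
\[
Z(t)=\int_0^t\big(a(s,s)+v(s)\big)\,ds+\int_0^tS(s,s)\,dW(s),\qquad D=|Z|+\bar Q/A .
\]
Then $X(t)-Z(t)=\xi(t)+R(t)-\varepsilon^{-1}\int_{t-\varepsilon}^tR(s)\,ds$. On $[0,\bar\tau)$ we thus have
\begin{equation}\label{close}
|X-Z|\le2\delta,\qquad|v|\le L^2\delta,\qquad|X|+d\le|Z|+3\delta\le3D .
\end{equation}
We also have
\begin{equation}\label{second}
\E\Big[\sup_{t\le\tau(y')\wedge\bar\tau}D(t)^2\Big]\le Cy'^2\qquad\text{for }y\le y'\le ye^n .
\end{equation}
Indeed, $D\le Cy'$ strictly before $\tau(y')\wedge\bar\tau$, and $|\Delta Z|\le Q$. Moreover, the compensator of $Q^2$ is at most twice its continuous part, so $\E[Q(\tau(y')\wedge\bar\tau)^2]\le2y'^2$.

\medskip\noindent\textbf{Step 2: growth over a time of order $1/\Lambda$.}
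Let $q=p$ if $p>0$, and $q=2$ if $p=0$. Put
\[
f(z,\delta)=(z^2+\delta^2)^{q/2}-\delta^q .
\]
Then $0\le f\le|z|^q\le f+\delta^q$, and $f$ is nonincreasing in $\delta$. Let $\varsigma\le\varsigma'\le\bar\tau$ be stopping times with $\varsigma'-\varsigma\le c_0/\Lambda$, where $c_0$ will be chosen below. We claim that on $[\varsigma,\varsigma']$,
\begin{align}
f(Z(t),\delta(t))&\le D(\varsigma)^q+C\Lambda\int_\varsigma^tD(s)^q\,ds+M_1(t),\label{i1}\\
\bar Q(t)^2/A^2&\le D(\varsigma)^2+C\Lambda\int_\varsigma^tD(s)^2\,ds+M_2(t),\label{i2}
\end{align}
with local martingales $M_1,M_2$ that vanish at $\varsigma$.

Inequality \eqref{i2} follows by compensating the jumps of $Q^2$ and using \eqref{h1} and \eqref{close}. For \eqref{i1} we apply It\^o's formula and discard the contribution of the increase of $\delta$, which is nonpositive. If $p=0$, then $f=z^2$, and the drift is at most $CL^2D^2=C\Lambda D^2$.

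Now let $p>0$. If $|Z|>3\delta$, then $X$ has the sign of $Z$ and $|X|>d$. By \eqref{h2} and \eqref{close}, Lemma \ref{conc} applies with $g=G(s,s,\zeta)$. The Brownian and jump correction terms are therefore at most
\[
\frac{C\delta^p\|S(s)\|_\alpha^2}{Z^2+\delta^2}\le CL^2\delta^p .
\]
Since $|\partial_zf|\le(Z^2+\delta^2)^{(p-1)/2}\le\delta^{p-1}$, the terms containing $v$ and $a$ are at most $L^2\delta^p$ and $CD^p$. Finally $L^2\delta^p\le L^2(\lambda A)^pD^p=\Lambda D^p$. This proves \eqref{i1}.

Let $D^*$ be the supremum of $D$ on $[\varsigma,\varsigma']$. Apply \eqref{leng}, in the filtration shifted by $\varsigma$, to \eqref{i1} with $r=1/2$ and to \eqref{i2} with $r=q/4$. Since $D^{q/2}\le f^{1/2}+2(\bar Q/A)^{q/2}$, we obtain
\[
\E[(D^*)^{q/2}]\le C\,\E[D(\varsigma)^{q/2}]+C\big(c_0^{1/2}+c_0^{q/4}\big)\E[(D^*)^{q/2}].
\]
These expectations are finite by \eqref{second}. For a small $c_0$, independent of $n$, it follows that
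\begin{equation}\label{step}
\E[D(\varsigma')^{q/2}]\le C\,\E[D(\varsigma)^{q/2}].
\end{equation}

\medskip\noindent\textbf{Step 3: iteration.}
Put $\tau''=(\tau+1/\log n)\wedge\bar\tau$. We can pass from $\tau\wedge\bar\tau$ to $\tau''$ in $\lceil\Lambda/(c_0\log n)\rceil$ steps of the above kind. By \eqref{rate} this number is $o(n)$. Hence \eqref{second} and \eqref{step} give
\[
\E[D(\tau'')^{q/2}]\le e^{o(n)}y^{q/2}.
\]
On the event in \eqref{fast}, outside the event in \eqref{bad}, we have $\tau''=\tau'$. By continuity of $R$, the bound $|X-Z|\le2\delta$ then holds at $\tau'$ too. Thus
\[
ye^n\le|X(\tau')|+Q(\tau')\le3AD(\tau'').
\]
By Markov's inequality this has probability at most $e^{o(n)}(3Ae^{-n})^{q/2}$, which tends to $0$.
\end{proof}

We shall use the proposition for $n=2^k$, $k_1\le k\le k_2$, with ranges of levels that do not overlap. Suppose that on an event $E$ the bounds on $\xi$ hold and all these crossings are completed by time $1$. On $E$ their durations add up to at most $1$. Taking expectations gives $\sum_k(P(E)-\pi_{2^k})/(k\log2)\le1$, and so
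\begin{equation}\label{sum}
P(E)\le\epsilon(k_1,k_2):=\sup_{k\ge k_1}\pi_{2^k}+\Big(\sum_{k=k_1}^{k_2}\frac1k\Big)^{-1}.
\end{equation}
The right side can be made arbitrarily small by choosing first $k_1$ and then $k_2$ large.

\subsection{Proof of Theorem \ref{pos}}

The assumptions become weaker as $\beta$ increases, so we take $\beta=1/\kappa$. We fix the control and omit it from the notation.

\medskip\noindent\textbf{Stability.}
Let $d_m\ge0$ tend to $0$. Let $X_m$ be processes of the form \eqref{gen} with $\xi=0$ and
\[
|a_m(\cdot,s)|_\alpha\le C(|X_m(s)|+d_m),\qquad\|S_m(s)\|_\alpha\le C\rho(|X_m(s)|+d_m).
\]
If $\eta<\eta_*$, assume also \eqref{h2} with $d_m$ in place of $d$. We claim that $\sup|X_m|\to0$ in probability.

For $n=2^k$ take $d=e^{-3n}$. Once $d_m\le d$, we have $\rho(|x|+d_m)\le Cn^\beta(|x|+d)$. So Proposition \ref{cross} applies to the range $[e^{-2n},e^{-n}]$, with $C_0$ independent of $n$ and $m$. By \eqref{sum},
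\[
\limsup_{m\to\infty}P\big(\sup|X_m|>e^{-2^{k_1}}\big)\le\epsilon(k_1,k_2),
\]
and the claim follows.

\medskip\noindent\textbf{Uniqueness.}
Let $X$ and $X'$ solve \eqref{svie} up to a stopping time $\vartheta$. By localisation we may assume that both are bounded on $[0,\vartheta)$. Form the process \eqref{gen} with $\xi=0$ whose kernels are the differences of the coefficients along $X$ and $X'$, multiplied by $\mathbf 1_{\{s\le\vartheta\}}$. It equals $X-X'$ on $[0,\vartheta]$. By (H1), (H3) and (H4), the stability statement applies with $d_m=0$. Hence $X=X'$ on $[0,\vartheta]$.

\medskip\noindent\textbf{Existence for truncated coefficients.}
For $r\in\mathbb N$, define $b^r$ and $\Sigma^r$ by replacing $x$ with its projection on $[-r,r]$. These coefficients are bounded in the norms of Section 2. They satisfy (H1), (H2) and (H4), and they satisfy (H3) for all $x,x'$. Put
\[
\Sigma^r_m(t,s,x)=\int_0^1\Sigma^r(t,s,x+z/m)\,dz .
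\]
This coefficient is bounded and Lipschitz in $x$. The equation with $(b^r,\Sigma_m^r)$ has a solution $X_m$ by Picard iteration (\cite[Theorem 3.1]{AOY}, applied to $X_m-\xi$), and Lemma \ref{mem} provides the c\`adl\`ag version.

For $m'\ge m$, the difference $X_m-X_{m'}$ satisfies the hypotheses of the stability statement with $d_m=1/m$. To see this, apply (H3) and (H4) to the arguments $X_m+z/m$ and $X_{m'}+z/m'$ and integrate in $z$. Thus $(X_m)$ is Cauchy for uniform convergence in probability, and it has an adapted c\`adl\`ag limit $X^r$. By the It\^o isometry and bounded convergence, $X^r$ solves the equation with $(b^r,\Sigma^r)$.

\medskip\noindent\textbf{Absence of explosion.}
Write $X^r$ in the form \eqref{gen}, with the kernels $b^r(t,s,X^r(s-))-b(t,s,0)$ and $\Sigma^r(t,s,X^r(s-))-\Sigma(t,s,0)$. The free term is then
\[
\tilde\xi(t)=\xi(t)+\int_0^tb(t,s,0)\,ds+\int_0^t\Sigma(t,s,0)\,dW(s),
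\]
which is c\`adl\`ag and does not depend on $r$. Let $d\ge1$ and $n\ge\log d$. By (H1), (H2) and (H4), the hypotheses of Proposition \ref{cross} hold with $C_0$ independent of $r,d,n$. For $2^{k_1}\ge\log d$, inequality \eqref{sum} gives
\[
P\big(\sup|X^r|>d\exp(2^{k_2+1})\big)\le P(\sup|\tilde\xi|>d)+\epsilon(k_1,k_2).
\]
So the variables $\sup|X^r|$ are bounded in probability, and $P(\sup|X^r|\ge r)\to0$. By uniqueness, every $X^{r'}$ with $r'>r$ agrees with $X^r$ until $|X^r|$ reaches $r$. The processes $X^r$ therefore patch together to a solution on $[0,1]$.\hfill$\square$

\section{Explosion and non-uniqueness above the critical exponent}

We now show that the exponent cannot be increased in either (H2) or (H3).

\begin{theorem}\label{neg}
Let $0<\alpha\le1$, $0\le\eta\le\infty$ and $\beta>\beta_*(\alpha,\eta)$. If $\eta>0$, assume that $\nu$ is infinite and has no atoms. Then there are two equations \eqref{svie} that satisfy (H1)--(H4) and have the following properties.
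\begin{description}
\item[(a)] The first has locally Lipschitz coefficients, that is, (H3) holds with $\rho(r)=r$. It has a unique solution on an interval $[0,t_\infty)$ with $t_\infty<1$, and $\int_0^{t_\infty}X(t)^2dt=\infty$ with probability at least $1/2$. In particular it has no solution on $[0,1]$.
\item[(b)] The second has $\xi=0$ and bounded $\|\Sigma\|_\alpha$, and $X=0$ is a solution. On a suitable filtered probability space it also has a nonzero solution. Thus pathwise uniqueness and uniqueness in law both fail.
\end{description}
In both equations $b=0$, and the data are deterministic, independent of $u$, and $C^\infty$ in $x$ for fixed $(t,s,\zeta)$. They are affine in $t$ if $\alpha=1$, and $\gamma=0$ if $\eta=0$.
\end{theorem}

Condition (H4) becomes weaker as $\eta$ increases, and $\beta_*(\alpha,\eta)\to1/2$ as $\eta\uparrow\eta_*$. So it is enough to treat $0\le\eta<\eta_*$. We assume this for the rest of the section, so that $0<p\le1$.

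\subsection{The form of the equations}

Fix a function $K$ on $\R$ and $c_K>0$ such that
\begin{equation}\label{K}
|K(t)-K(s)|\le|t-s|^\alpha,\qquad\max_JK-\min_JK\ge c_K|J|^\alpha
\end{equation}
for all $s,t$ and all closed intervals $J$ of length at most $1$. For $\alpha=1$ take $K(t)=t$. For $\alpha<1$ take a small multiple of the $\alpha$-H\"older Weierstrass function $\sum_{j\ge0}k^{-j\alpha}\sin(k^jt)$, with $k$ large. To check the lower bound, choose $j$ with $2\pi k^{-j}\le|J|<2\pi k^{1-j}$. Between two of its consecutive extrema in $J$, the $j$th term changes by $2k^{-j\alpha}$. The other terms together change by at most
\[
k^{-j\alpha}\Big(\frac{\pi}{k^{1-\alpha}-1}+\frac2{k^\alpha-1}\Big)\le k^{-j\alpha}.
\]

Our coefficients will be
\begin{equation}\label{form}
\sigma(t,s,x)=\psi(s,x)+(K(t)-K(s))\chi(s,x),\qquad\gamma=\gamma(s,x,\zeta).
\end{equation}
The memory is then carried by one real variable $Y$. Started at time $t_0$ from $(x,y)$, the system is
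\begin{equation}\label{sys}
\begin{split}
X(t)&=x+y(K(t)-K(t_0))+\int_{t_0}^t\Sigma(t,s,X(s-))\,dW(s),\\
Y(t)&=y+\int_{t_0}^t\chi(s,X(s))\,dB(s).
\end{split}
\end{equation}
The pair $(X-KY,Y)$ solves an ordinary stochastic differential equation with jumps. For Lipschitz coefficients, \eqref{sys} therefore has a unique solution. It is a Markov process and depends continuously in $L^2$ on $(x,y)$.

\subsection{Two lemmas}

The first lemma shows how multiplicative noise magnifies a small forcing. Let $U_1$ be a Brownian motion if $\eta=0$. If $\eta>0$, let $U_1(t)=-(1+\eta)(\mathcal N(t)-t)$, where $\mathcal N$ is a Poisson process of rate $1$.

\begin{lemma}[Large excursions]\label{exc}
Let $F$ be a deterministic continuous function on $[0,\infty)$. Suppose that on $[0,1]$ it has $\alpha$-H\"older constant at most $4$ and oscillation at least $c_K$. Let
\[
V(t)=F(t)+\int_0^tV(s-)\,dU_1(s).
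\]
For large $z$ there are times $1\le t_z\le C\log z$, independent of $F$, such that $P(|V(t_z)|\ge z)\ge z^{-p-o(1)}$ as $z\to\infty$, uniformly in $F$.
\end{lemma}

\begin{proof}
Let $\Gamma=\max_{[0,1]}|F|\ge c_K/2$. By the H\"older bound, $|F|\ge\Gamma/2$ on an interval of length at least $c$. Since $\E[V(t)]=F(t)$, the It\^o isometry gives
\[
\operatorname{Var}V(1)\ge\int_0^1F(t)^2\,dt\ge c\Gamma^2 .
\]
The usual moment estimate for linear equations gives $\E[V(1)^4]\le C\Gamma^4$.

Let $V'$ solve the same equation with a noise that is an independent copy on $[0,1]$ and has the same increments as $U_1$ afterwards. The Paley--Zygmund inequality gives $P(|V(1)-V'(1)|\ge c_1)\ge c_1$ for some $c_1>0$. Moreover,
\[
V(1+t)-V'(1+t)=(V(1)-V'(1))\,\mathcal E(t),
\]
where $\mathcal E$ is the stochastic exponential of $U_1(1+\cdot)-U_1(1)$. The two factors are independent. With $z'=2z/c_1$ we get
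\[
2P(|V(1+t)|\ge z)\ge c_1P(|\mathcal E(t)|\ge z').
\]

The process $\log|\mathcal E|$ is a L\'evy process. Its cumulant $\log\E[|\mathcal E(1)|^r]$ is $r(r-1)/2$ if $\eta=0$, and $\eta^r+r(1+\eta)-1$ if $\eta>0$. In both cases it is strictly convex and vanishes at $0$ and $p$. Under the probability measure $d\tilde P=|\mathcal E(t)|^pdP$, the process $\log|\mathcal E|$ is thus a L\'evy process with a mean rate $\bar m>0$ and finite positive variance. Take $t=\bar m^{-1}\log z'$. By the central limit theorem,
\[
P(|\mathcal E(t)|\ge z')\ge(z'e^{\sqrt t})^{-p}\,\tilde P\big(0\le\log|\mathcal E(t)|-\bar mt\le\sqrt t\big)=z^{-p-o(1)}.
\]
The lemma follows with $t_z=1+t$.
\end{proof}

The second lemma traps a process near the ends of an interval, using deterministic coefficients only. Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $I=(x_-,x_+)$, $m\in\mathbb N$ and $0<\mu\le|I|/(40m)$. Divide a time interval $J$ into $m$ equal \emph{rounds}, and for $s$ in round $j=1,\dots,m$ put
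\[
\theta_I(s,x)=\theta\big(\ell(x)/\mu-10j\big),\qquad\ell(x)=\min(x-x_-,\,x_+-x).
\]
This cutoff is smooth in $x$, because it equals $1$ near the midpoint of $I$. Its support lies in $I$ and shrinks from each round to the next.

\begin{lemma}[Trapping]\label{trap}
On $J$, let $X=F+M$, where $F$ is adapted and continuous with $|F|\le\mu$, the process $M$ starts in $\bar I$, and
\[
dM(s)=\theta_I(s,X(s-))\,g(X(s-))\,dU(s).
\]
Here $g$ is Lipschitz and $U$ is a square integrable L\'evy martingale. Assume that
\begin{description}
\item[(i)] no jump decreases $\ell(X)$;
\item[(ii)] given the past at the start of round $j$, the process $X$ visits $\{\ell\le(10j+1)\mu\}$ during that round with probability at least $1/2$.
\end{description}
Then $M$ stays in $\bar I$. With probability at least $1-(3/4)^m$, the final value of $X$ is within $20m\mu$ of an endpoint of $I$.

Conditions (i) and (ii) hold if $U=B$ and $g$ is a constant with $g\sqrt{|J|/m}\ge4|I|$.
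\end{lemma}

\begin{proof}
Put $c_j=(10j-1)\mu$. From round $j$ on, the integrand vanishes when $\ell(M(s-))\le c_j$. A jump can start only where $\ell(X(s-))>10j\mu$, and by (i) it ends with $\ell(M(s))>c_j$. By It\^o's formula, the processes $((M-x_++c_j)^+)^3$ and $((x_-+c_j-M)^+)^3$ are therefore constant from round $j$ on. Thus, from that round on, $M$ does not move if $\ell(M)<c_j$, and otherwise it keeps $\ell(M)\ge c_j$. In particular $M$ stays in $\bar I$.

At the first visit described in (ii) we have $\ell(M)\le c_j+3\mu$. If $\ell(M)<c_j$, then $M$ has already stopped. Otherwise $\ell(M)-c_j$ is from then on a nonnegative supermartingale, since $\ell$ is concave. With conditional probability at least $1/2$ it is below $6\mu$ at the end of the round.

So each round ends with $\ell(M)<c_{j+1}$ with conditional probability at least $1/4$, and $M$ never moves after such a round. If this happens at least once, the final value of $X$ is within $c_{m+1}+\mu\le20m\mu$ of an endpoint.

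For the last assertion, (i) is clear. If there is no visit in a round, then $\theta_I=1$ along the path throughout that round. The increment of $gB$ is then at most $|I|$ in absolute value, which has probability less than $1/2$.
\end{proof}

\subsection{Amplifying the memory}

We shall use the relations
\begin{equation}\label{rel}
1-\frac\kappa2=\frac{2\alpha p}{2+p}\le\frac{2\alpha}3\le\alpha\kappa,\qquad\frac\kappa2-1+2\alpha=\frac{2-\kappa}p .
\end{equation}
The inequality $1-\kappa/2\le\alpha\kappa$ is strict unless $\alpha=p=1$. Choose $\beta'\in(1/\kappa,\beta)$. Then choose $0<\iota<1-\kappa/2$ so small that $\beta'(\kappa-2\iota)>1$ and, unless $\alpha=p=1$, also $\alpha(\kappa-2\iota)\ge1-\kappa/2$. For large $L$ put
\[
m=\lceil\log^2L\rceil,\quad w=L^{\kappa/2-1+\iota},\quad\mu=\frac w{200m},\quad h_1=L^{-\kappa+2\iota},\quad h_2=L^{-\kappa-\iota}.
\]
Then $20m\mu=w/10$, and
\begin{equation}\label{small}
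h_2^\alpha\le L^{-\iota}w,\qquad\text{and}\qquad h_1^\alpha\le L^{-\iota}w\ \text{ unless }\alpha=p=1 .
\end{equation}

\begin{proposition}[Amplification]\label{amp}
For all large $L$ there is $h\le2h_1$ with the following property. On any interval $[t_0,t_0+h]$ there are deterministic $\psi,\chi,\gamma$, smooth in $x$, such that:
\begin{description}
\item[(a)] They vanish unless $e^{-m}\le|x|\le1$. They are Lipschitz in $x$ with constant $CmL$, where $\gamma$ is regarded as $L^2(\nu)$-valued. Condition (H4) holds, and $\gamma=0$ if $\eta=0$.
\item[(b)] Let \eqref{sys} start from $|x|\le w$ and $1\le|y|\le4$. With probability at least $1-Ce^{-cm}$, we have $w/2\le|X|\le10w$ during the last $h_2$ units of time, and $32\le|Y(t_0+h)|\le128$.
\end{description}
The constants do not depend on $L$ or $t_0$.
\end{proposition}

\begin{proof}
There are two stages. In the first, $\chi=0$, so that $Y=y$. This stage brings $X$ within $w/10$ of $\{\pm w,\pm9w\}$, with probability at least $1-(3/4)^m$. The second stage converts this position into a large change of $Y$.

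\medskip\noindent\textbf{First stage, unless $\alpha=p=1$.}
We use Lemma \ref{trap} on a time interval of length $h_1$, with
\[
I=(-w,w),\qquad F(t)=y(K(t)-K(t_0)),\qquad g(x)=\int_0^x\theta(e^m|z|-1)\,dz .
\]
By \eqref{small}, $|F|\le4h_1^\alpha\le\mu$. The function $g$ vanishes for $|x|\le e^{-m}$ and satisfies $0\le g'\le1$ and $|g(x)-x|\le2e^{-m}$.

If $\eta=0$, put $\psi=L\theta_Ig$ and $\gamma=0$. If $\eta>0$, choose a Borel set $E$ with $\nu(E)=L^2$, and put
\[
\psi=0,\qquad\gamma=-(1+\eta)\,\theta_Ig\,\mathbf 1_E(\zeta).
\]
In both cases the driving martingale $U$ has the law of $U_1(L^2\cdot)$. Since $\theta_I$ is nonincreasing in $|x|$, we have $-Cm\le\partial_x(\theta_Ig)\le1$. This gives (a). A jump multiplies $X$ by a number in $[-\eta,1]$, so condition (i) of Lemma \ref{trap} holds.

To check (ii), put $z=2wL^{2\alpha}$. By \eqref{rel}, $z=2L^{(2-\kappa)/p+\iota}$. Split a round into trials of length $t_zL^{-2}$, and condition on the past at the start of a trial. Let $\bar X$ and $\tilde X$ start from the current state and have the same forcing and noise as $X$, but with the coefficient $\theta_Ig$ replaced by $x$ and by $g(x)$, respectively.

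Measure time in units of $L^{-2}$ and space in units of $L^{-2\alpha}$. By \eqref{K} and $1\le|y|\le4$, Lemma \ref{exc} then applies to $\bar X$. So at the end of the trial $|\bar X|\ge2w$ with probability at least $L^{-(2-\kappa)-\iota-o(1)}$. At that time, Gronwall's lemma gives
\[
\E[(\tilde X-\bar X)^2]\le Ce^{-2m}e^{Ct_z}\le e^{-2m}L^C,
\]
which is smaller than any negative power of $L$. Hence $|\tilde X|\ge w$ with probability at least $L^{-(2-\kappa)-\iota-o(1)}$ as well.

The processes $X$ and $\tilde X$ agree until the visit required in (ii), so this is also a lower bound for the probability of a visit during the trial. A round contains $\lfloor h_1L^2/(mt_z)\rfloor=L^{2-\kappa+2\iota-o(1)}$ trials. Therefore (ii) holds for large $L$.

\medskip\noindent\textbf{First stage when $\alpha=p=1$.}
Here $K(t)=t$. Let all coefficients vanish for a time $2w$. At its end, $w\le|X|\le9w$. Then use Lemma \ref{trap} for a time $h_2$, with $\gamma=0$ and
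\begin{equation}\label{psi}
\psi=32w\sqrt{m/h_2}\,\sum_I\theta_I ,
\end{equation}
where the sum is over $I=(w,9w)$ and $I=(-9w,-w)$. The forcing is at most $4h_2\le\mu$. The process stays within $\mu$ of the closed interval in which it starts, so the other term of the sum does not affect it. This stage has length $2w+h_2\le h_1$.

\medskip\noindent\textbf{Second stage.}
This stage starts at the end $t_1$ of the first and has length $h_2$. Define $\psi$ by \eqref{psi}, now summing over the four intervals of radius $0.4w$ with centres $\pm w,\pm9w$. Put $\gamma=0$ and $\chi=200\psi/w$. The Lipschitz constant of $\chi$, and that of $\psi$ in either use of \eqref{psi}, is at most
\[
Cm^{3/2}h_2^{-1/2}w^{-1}=Cm^{3/2}L^{1-\iota/2}\le L .
\]
The supports lie in $\{w/2\le|x|\le10w\}$. So (a) holds.

On this stage $X=F+M$, where $M(t)=X(t_1)+\int_{t_1}^t\psi\,dB$ and
\[
F(t)=(K(t)-K(t_1))\Big(y+\int_{t_1}^t\chi\,dB\Big)-\int_{t_1}^t(K(s)-K(t_1))\chi\,dB .
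\]
We have $\int\chi^2ds\le Cm$. By \eqref{exp} and \eqref{small},
\[
\sup|F|\le(4+2m)h_2^\alpha<\mu
\]
outside an event of probability $Ce^{-cm}$. Suppose that the first stage has succeeded. Apply Lemma \ref{trap} to the equation whose forcing is $F$ stopped when $|F|$ reaches $\mu$. Its solution equals $X$ outside the event just excluded.

Thus, with conditional probability at least $1-Ce^{-cm}$, the process $X$ stays within $\mu$ of its interval and ends within $0.1w$ of an endpoint. It started within $0.1w$ of the centre, so its increment has absolute value between $0.2w$ and $0.6w$. The increment of $M$ differs from this by at most $\mu\le w/200$, and the increment of $Y$ is $200/w$ times that of $M$. Hence the increment of $Y$ has absolute value in $[39,121]$. Since $|y|\le4$, this proves (b).
\end{proof}

\subsection{Proof of Theorem \ref{neg}}

For integers $n$ with $|n|$ large, put $L_n=|n|^{\beta'}$ and $y_n=32^n$, and let $m_n,w_n$ be the corresponding parameters. By \emph{level $n$} we mean a time interval $[t_n,t_{n+1})$ that carries the coefficients of Proposition \ref{amp} for $L=L_n$, rescaled to
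\[
y_n\psi(s,x/y_n),\qquad y_n\chi(s,x/y_n),\qquad y_n\gamma(s,x/y_n,\zeta).
\]
We define $\sigma$ by \eqref{form}, and we let the coefficients vanish outside the levels in use. Rescaling preserves (H4) and the Lipschitz constants. Since $m_nL_n\le C|n|^\beta$, on level $n$ we have
\begin{equation}\label{lev}
\|\Sigma(s,x)-\Sigma(s,x')\|_\alpha\le C|n|^\beta\min(|x-x'|,y_n),\qquad\Sigma(t,s,x)=0\ \text{ for }|x|\le e^{-m_n}y_n .
\end{equation}
Let
\[
\mathcal D_n=\{(x,y):|x|\le w_ny_n,\ y_n\le|y|\le4y_n\}.
\]
For large $|n|$ we have $10w_n\le32w_{n+1}$. So level $n$ takes every point of $\mathcal D_n$ into $\mathcal D_{n+1}$, except with probability $Ce^{-cm_n}$. These probabilities are summable. So are the lengths of the levels, since $\beta'(\kappa-2\iota)>1$. Fix a large $n_0$ such that both sums over $|n|\ge n_0$ are less than $1/2$.

\medskip\noindent\textbf{Explosion.}
Place the levels $n=n_0,n_0+1,\dots$ one after another from time $0$. They fill an interval $[0,t_\infty)$ with $t_\infty<1$. Take $\xi(t)=y_{n_0}(K(t)-K(0))$.

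We have $e^{-m_n}y_n\ge e^n$. By \eqref{lev}, only finitely many levels have coefficients that are nonzero on a given bounded set of states. So $\Sigma$ is locally Lipschitz. Also, on level $n$,
\[
\|\Sigma(s,x)\|_\alpha\le Cn^\beta|x|\,\mathbf 1_{\{|x|\ge e^n\}}\le C|x|\log^\beta(e+|x|),
\]
which is (H2).

On each $[0,t_n]$ the coefficients are Lipschitz, and the unique solution is given by \eqref{sys} started from $(0,y_{n_0})\in\mathcal D_{n_0}$. With probability at least $1/2$, the event in Proposition \ref{amp}(b) occurs on every level. In that case
\[
\int_0^{t_\infty}X(t)^2\,dt\ge\frac14\sum_{n\ge n_0}L_n^{-\kappa-\iota}w_n^2y_n^2=\infty .
\]
This proves (a).

\medskip\noindent\textbf{Non-uniqueness.}
Now use the levels $n\le-n_0$ in increasing order, with $t_n\downarrow0$ as $n\to-\infty$, and take $\xi=0$. By \eqref{lev}, $\|\Sigma\|_\alpha$ is bounded. If $r\le y_n$, then $|n|^\beta r\le\rho(r)$. If $r>y_n$, then $|n|^\beta y_n\le\rho(y_n)\le C\rho(r)$. Hence (H3) holds. The coefficients vanish at $x=0$, so $X=0$ is a solution.

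Start \eqref{sys} at time $t_k$ from $(0,y_k)$. For $k\le n\le-n_0$, let $\lambda_n^k$ be the law of $(X(t_n),Y(t_n))$. Then $\lambda^k_n(\mathcal D_n)\ge1/2$. By \eqref{lev} and the It\^o isometry,
\begin{equation}\label{mom}
\int(x^2+y^2)\,d\lambda_n^k\le C\sum_{j\le n}|j|^{2\beta}y_j^2 .
\end{equation}
Along a diagonal subsequence $k\to-\infty$, each $\lambda_n^k$ converges weakly to a law $\lambda_n$. This law satisfies \eqref{mom}, and $\lambda_n(\mathcal D_n)\ge1/2$ because $\mathcal D_n$ is closed. By continuous dependence on the initial point, level $n$ takes $\lambda_n$ to $\lambda_{n+1}$.

For each $k$, start the system at $t_k$ with law $\lambda_k$, independently of the later noise. Consider the joint law of that noise and of the states at the times $t_n$, $n\ge k$. These laws are consistent. By Kolmogorov's extension theorem they are realised on one probability space, on which the pieces of noise join to form $B$ and $N$ on $[0,1]$.

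Let $\mathcal F_t$ be generated by the noise up to time $t$ and by the states at the times $t_n\le t$, and take the usual augmentation. The increments of the noise after $t$ are independent of $\mathcal F_t$. We obtain an adapted process $(X,Y)$ on $(0,1]$ with
\[
X(t)=X(t_k)+Y(t_k)(K(t)-K(t_k))+\int_{t_k}^t\Sigma(t,s,X(s-))\,dW(s),\qquad t\ge t_k .
\]
By \eqref{mom}, $(X(t_k),Y(t_k))\to0$ in $L^2$. Since $\|\Sigma\|_\alpha$ is bounded, we may let $k\to-\infty$ and obtain \eqref{svie} with $\xi=0$. By Lemma \ref{mem}, $X$ is c\`adl\`ag on $[0,1]$ with $X(0)=0$. With probability at least $1/2$, its value at the start of level $-n_0$ is the first coordinate of a point of $\mathcal D_{-n_0}$, and then Proposition \ref{amp}(b) applies on that level. Hence $X$ is nonzero with positive probability. This proves (b).\hfill$\square$

\section{A Volterra cash flow with superlinear volatility}

We return to the consumption model of \cite[Section 5]{AOY}. We now let the noise have memory, and we let the volatility increase with the size of the cash flow:
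\begin{equation}\label{cash}
\begin{split}
X(t)=x_0&+\int_0^t\big[b_0(t,s)X(s)-u(s)\big]\,ds+\int_0^t\sigma_0(t,s)X(s)\log^\beta(e+|X(s)|)\,dB(s)\\
&+\int_0^t\!\int_{\R_0}\gamma_0(t,s,\zeta)X(s-)\,\tilde N(ds,d\zeta).
\end{split}
\end{equation}

\begin{corollary}
Suppose that $|b_0(\cdot,s)|_\alpha$ and $\|(\sigma_0,\gamma_0)(s)\|_\alpha$ are bounded, that $\gamma_0(s,s,\zeta)\ge-1$, and that $0\le\beta\le3/(6-4\alpha)$. Then \eqref{cash} has a unique solution for every adapted c\`adl\`ag consumption rate $u$.
\end{corollary}

\begin{proof}
Take $\xi(t)=x_0-\int_0^tu(s)\,ds$. The function $x\log^\beta(e+|x|)$ is locally Lipschitz, so (H1)--(H4) hold with $\eta=0$, and Theorem \ref{pos} applies.
\end{proof}

For kernels that are Lipschitz in $t$ this allows every $\beta\le3/2$. The kernel $\sigma_0$ may vanish or change sign on the diagonal. The sharpness in Theorem \ref{neg} concerns the whole class (H1)--(H4); a particular equation such as \eqref{cash} may remain well posed for larger $\beta$.

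\end{document}
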